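# Near-continuous time Reinforcement Learning with per-state eluder dimension and diffusive planning of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online control, for the average reward criterion, of an unknown system on $\mathbb R^d$ that moves at the arrival times of a Poisson clock of frequency $\varepsilon^{-1}$. By planning in the diffusive limit, Croissant, Abeille and Bouchard obtained a regret of order $\tilde{\mathcal O}(\varepsilon^{\gamma/2}T+\sqrt{\mathrm d_{\rm E}\log(\mathscr N)T})$ for every $\gamma<1$. Here $\mathrm d_{\rm E}$ is the eluder dimension of the model class over states and actions, and $\mathscr N$ is its covering number. We improve both terms. The linear term drops to $\varepsilon T$, which is sharp for the plain diffusive planner. With $j$ further diffusive solves it drops to $\varepsilon^{1+j/2}T$, for any $j$ and for merely Lipschitz coefficients. In the second term, $\mathrm d_{\rm E}$ is replaced by the eluder dimension over the actions at a single state. This gives $\tilde{\mathcal O}(\sqrt T)$ learning terms for classes on which the earlier bound is vacuous, and a lower bound matches the new term up to logarithms in the worst case. Our results need only a dissipative drift, rather than a contractive one.

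## 1 Introduction

An agent controlling an unknown system along one trajectory must estimate the dynamics while it collects rewards. In many digital systems it acts very often, and each action has little effect. A useful guarantee should then scale with the elapsed time $T$, whatever the number of interactions.

**Near-continuous time.** Croissant, Abeille and Bouchard [5] model this regime by a jump process with mean waiting time $\varepsilon$. Their optimistic algorithm plans in the diffusive limit, and its regret is
$$\tilde{\mathcal O}\Big(C_\gamma\varepsilon^{\gamma/2}T+\sqrt{\mathrm d_{\rm E}\log(\mathscr N)\,T}\Big),\qquad\gamma\in(0,1).\tag{1}$$
The proceedings version of [5] also treats exact planning, which leaves only the second term. More recently, Blanchet, Hao and Xu [3] obtained logarithmic regret uniformly in the frequency, for episodic problems under curvature and exploration conditions.

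**Diffusive planning.** The first term of (1) comes from a Taylor expansion of the diffusive value function [1], whose Hessian is in general only Hölder continuous. A first-order correction is built in [1] under additional smoothness. For uncontrolled equations with $\alpha$-Hölder drift, Holland [10] obtains a weak error of order almost $(1+\alpha)/2$.

**Learning non-linear systems.** The second term comes from the eluder framework [14, 15], which allows states to be presented in an adversarial order. This is costly: a single ReLU unit already has a very large eluder dimension [12]. The general average reward theory of [9] also measures complexity along sequences of state-action pairs. Muehlebach, He and Jordan [13] avoid the eluder dimension, but assume persistence of excitation.

**Optimism and coverage.** In episodic problems, optimism is efficient when one measure of small mass dominates all state-action occupation measures [17]. In contextual bandits with i.i.d. contexts, potential arguments can be run separately at each context [19]. We combine these two ideas. In our setting there are no resets, the law of the state depends on the agent, and only its state marginal is dominated.

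In this work, we lower the first term of (1) to $C_j\varepsilon^{1+j/2}T$, where $j\ge0$ counts additional diffusive solves. The key is an exact identity: after a change of unknown, the diffusive equation is the jump equation for a slightly different reward. We also replace $\mathrm d_{\rm E}$ by a per-state eluder dimension, which improves on [5] even with exact planning. Both results hold under a weaker stability assumption, and they are complemented by two lower bounds.

## 2 Setting

We write $|\cdot|$ for the Euclidean norm, $\langle x\rangle:=1+|x|$, and $\mathcal B(R)$ for the closed centred ball of radius $R$.

**State dynamics.** Let $(N_t)$ be a Poisson process of intensity $\varepsilon^{-1}$. Let $(\xi_n)$ be i.i.d. standard Gaussian vectors in $\mathbb R^d$, independent of it. At the $n$-th arrival (time $0$ for $n=0$), the agent observes $X_n$ and uses the past to choose $a_n$ in a compact set $\mathbb A\subset\mathbb R^{d_{\mathbb A}}$. It earns $\varepsilon\bar r(X_n,a_n)$, and the next state is
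$$X_{n+1}=X_n+\varepsilon\bar\mu_{\theta^*}(X_n,a_n)+\sqrt\varepsilon\,\bar\Sigma\xi_{n+1},\qquad X_0=x_0.\tag{2}$$

**Reinforcement learning problem.** Only $\theta^*\in\Theta$ is unknown. The optimal gain under a parameter $\theta$ is
$$\rho^*_\theta:=\sup_{(a_n)}\ \liminf_{T\to\infty}\frac1T\,\mathbb E_\theta\sum_{n=1}^{N_T}\varepsilon\bar r(X_n,a_n).$$

**Definition 2.1.** The regret at time $T$ is $\mathcal R_T:=T\rho^*_{\theta^*}-\sum_{n=1}^{N_T}\varepsilon\bar r(X_n,a_n)$.

### 2.1 Working Assumptions

The regularity assumption is that of [5].

**Assumption 1.** There are $L_0\ge1$ and $\varsigma>0$ such that, for all $\theta$, the maps $\bar\mu_\theta$ and $\bar r$ are continuous and $L_0$-Lipschitz in $x$, with $|\bar\mu_\theta(x,a)|\le L_0\langle x\rangle$ and $|\bar r|\le L_0$. Moreover, $\|\bar\Sigma\|_{\rm op}\le L_0$ and $\bar\Sigma\bar\Sigma^\top\succeq\varsigma I_d$.

**Assumption 2.** There are $\varepsilon_0,\mathfrak c\in(0,1]$, $M\ge1$, and $\mathscr V\in\mathcal C^2(\mathbb R^d)$ with gradient and Hessian bounded by $M$, such that $M^{-1}\langle x\rangle\le\mathscr V(x)\le M\langle x\rangle$ and
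$$\mathscr V(x+\varepsilon\bar\mu_\theta(x,a))\le(1-\varepsilon\mathfrak c)\mathscr V(x)+\varepsilon M\qquad\text{for all }x,a,\theta\text{ and }\varepsilon\in(0,\varepsilon_0).\tag{3}$$

Throughout, $\varepsilon\in(0,\varepsilon_0)$. The letters $c,C$ denote positive constants that depend only on $d$, $x_0$ and the constants above. Further dependence on an exponent $p$ or an order $j$ is shown by a subscript.

**Connection to contraction.** In [5], the maps $\psi(x)=x+\varepsilon\bar\mu_\theta(x,a)$ must satisfy $\mathscr V_0(\psi(x)-\psi(y))\le(1-\varepsilon\mathfrak c)\mathscr V_0(x-y)$, for a Lipschitz function $\mathscr V_0$ comparable to the norm. This gives
$$\mathscr V_0(\psi(x)-y)\le(1-\varepsilon\mathfrak c)\mathscr V_0(x-y)+C\varepsilon\langle y\rangle,$$
so Assumption 2 holds with $\mathscr V(x)=1+\mathbb E\,\mathscr V_0(x-\xi_1)$. We have not used the bound on $\nabla^2\mathscr V_0$ imposed in [5]. (For $d\ge2$ that bound cannot hold, since it would make $\mathscr V_0$ differentiable at $0$.)

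Assumption 2 also holds, with $\mathscr V=\sqrt{1+|x|^2}$ and $\varepsilon_0$ small, whenever $x^\top\bar\mu_\theta\le C-c|x|^2$. It therefore allows drifts with several wells, which are not contractive.

## 3 Main results

Fix $\delta\in(0,1)$. For $T\ge1$, set $\Lambda_T:=\log(40T/\delta)$ and $H_T:=C_0\sqrt{\Lambda_T}$, with $C_0\ge2$ given by Proposition 4.1.

A sequence $z_1,\dots,z_n$ is *$u$-independent* for a function class $\mathscr F$ if, for each $i$, some difference $f$ of two elements of $\mathscr F$ satisfies $\sum_{l<i}|f(z_l)|^2\le u^2$ and $|f(z_i)|>u$. The eluder dimension $\dim_{\rm E}(\mathscr F,\zeta)$ is the largest length of such a sequence over all $u\ge\zeta$ [14, 15]. We apply it with the state frozen, to functions of the action only:
$$\mathfrak d_T:=1\vee\sup_{x\in\mathcal B(H_T)}\dim_{\rm E}\big(\{\bar\mu_\theta(x,\cdot)\}_{\theta\in\Theta},\,2/\sqrt T\big).$$
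Let $\Theta_T\subset\Theta$ index a smallest $2/\sqrt T$-cover of $\{\bar\mu_\theta\}$ for the uniform norm on $\mathcal B(H_T)\times\mathbb A$. Its size $\mathscr N_T$ is assumed finite.

**Learning.** The algorithm runs in phases indexed by $S=1,2,4,\dots$ Phase $S$ has $\lceil4S/\varepsilon\rceil$ interactions and uses only its own data. It is cut into blocks $k=1,\dots,K$ of $\lceil H_S/\varepsilon\rceil$ interactions, the last of which may be shorter. A block ends when the outcome of its last action is observed. For an interval $I$ of blocks, let
$$\ell_I(\theta):=\frac1{2\varepsilon}\sum_{n\text{ in }I}\big|\bar\Sigma^{-1}\big(X_{n+1}-X_n-\varepsilon\bar\mu_\theta(X_n,a_n)\big)\big|^2,\qquad\mathcal E_I(\theta):=\ell_I(\theta)-\min_{\Theta_S}\ell_I,$$
and let $\beta_S:=2\log\mathscr N_S+4\Lambda_S+20/\varsigma$.

> **Algorithm 1** (OFU with delayed updates)
>
> **Input:** $\delta$, and a planner returning a gain $\hat\rho_\theta$ and a measurable policy $\pi_\theta$ for each $\theta$.
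>
> At the start of phase $S$, set $s=1$ and choose $\theta_1=\theta_2\in\arg\max_{\Theta_S}\hat\rho_\theta$. Then, for $k=1,\dots,K$:
>
> 1. Play $a_n=\pi_{\theta_k}(X_n)$ throughout block $k$.
> 2. If $s\le k$ and $\mathcal E_{[s,k]}(\theta_s)>3\beta_S$, *update*: set $s=k+2$ and choose $\theta_{k+2}$ maximising $\hat\rho_\theta$ over $\{\theta\in\Theta_S:\mathcal E_{[1,k]}(\theta)\le3\beta_S\}$.
> 3. Otherwise, set $\theta_{k+2}=\theta_{k+1}$.

**Lazy Updates.** A model is kept until the data refute it, in the spirit of [9, 18]. Its replacement takes effect only after a delay of one block. During that block the noise spreads out the state, while the next policy is already fixed.

**Planning.** Let $P_tw(x):=\mathbb E\,w(x+\sqrt t\,\bar\Sigma\xi_1)$, and define the generators
$$\mathcal L^a_\theta w(x):=\frac{P_\varepsilon w(x+\varepsilon\bar\mu_\theta(x,a))-w(x)}\varepsilon,\qquad\bar{\mathcal L}^a_\theta w:=\bar\mu_\theta(\cdot,a)^\top\nabla w+\tfrac12\operatorname{Tr}[\bar\Sigma\bar\Sigma^\top\nabla^2w].$$
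For a reward $g$, the jump and diffusive Hamilton–Jacobi–Bellman equations are
$$\rho=\max_{a\in\mathbb A}\{\mathcal L^a_\theta W+g(\cdot,a)\},\tag{4}$$
$$\bar\rho=\max_{a\in\mathbb A}\{\bar{\mathcal L}^a_\theta\bar W+g(\cdot,a)\}.\tag{5}$$
Both are well posed by Propositions 4.4 and 4.5. For $g=\bar r$, write $(\rho^*_\theta,W_\theta)$ for the solution of (4), and define the gap $G_\theta(x,a):=\rho^*_\theta-\mathcal L^a_\theta W_\theta(x)-\bar r(x,a)\ge0$. A planner is *$\eta$-accurate* if
$$|\hat\rho_\theta-\rho^*_\theta|\le\eta\quad\text{and}\quad G_\theta(x,\pi_\theta(x))\le\eta\,e^{|x|}\qquad\text{for all }\theta,x.$$
Solving the non-local equation (4) exactly gives $\eta=0$.

Our planners solve only the local equation (5). Let $\mathcal S$ be the convolution whose Fourier multiplier at frequency $\omega$ is $s/(e^s-1)$, where $s=\varepsilon|\bar\Sigma^\top\omega|^2/2$. Set
$$\mathcal D_\theta w(x,a):=\frac{\mathcal Sw(x+\varepsilon\bar\mu_\theta(x,a))-\mathcal Sw(x)}\varepsilon-\bar\mu_\theta(x,a)^\top\nabla w(x).$$
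Starting from $g_0:=\bar r$, let $(\bar\rho_i,\bar W_i)$ solve (5) with reward $g_i$, and put $g_{i+1}:=\bar r+\mathcal D_\theta\bar W_i$. The *diffusive planner with $j$ corrections* returns $\bar\rho_j$ and any measurable maximiser in (5) for $(g_j,\bar W_j)$. The case $j=0$ is the planner of [5].

**Theorem 3.1.** *Under Assumptions 1 and 2, for any $T\ge1$, Algorithm 1 with an $\eta$-accurate planner satisfies, with probability at least $1-\delta$,*
$$\mathcal R_T\le C\eta T+C\Lambda_T\sqrt{\mathfrak d_T\,(\log\mathscr N_T+\Lambda_T)\,T}.$$
*For every $j\ge0$, the diffusive planner with $j$ corrections is $\eta$-accurate with $\eta=C_j\varepsilon^{1+j/2}$.*

The linear term is thus $\mathcal O(\sqrt T)$ up to $T=\varepsilon^{-(2+j)}$, compared with $T=\varepsilon^{-\gamma}$ in (1). The second term does not depend on $\varepsilon$, even through logarithms.

On a given ball and at a given scale, the per-state eluder dimension is at most the state-action one, because it only considers sequences with a constant state. It can be far smaller.

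- If $\mathbb A$ is finite, then $\mathfrak d_T\le|\mathbb A|$ for every model class, since an independent sequence cannot repeat a point.
- Take $\bar\mu_{w,s}(x,a)=-x+\frac a2(w^\top x-s)_+e_1$ with $a=\pm1$, $|w|\le1$ and $s\in[0,1]$. Our second term is $\tilde{\mathcal O}(\sqrt T)$. On the other hand, for small $\zeta$ there are $c\zeta^{-(d-1)/2}$ unit vectors $x_i$ with pairwise inner products at most $1-4\zeta$. The model $(x_i,1-4\zeta)$ differs from the model $w=0$ by $2\zeta$ at $x_i$, and agrees with it at the other points. At the scale $\zeta=2/\sqrt T$ used in [5], this gives $\mathrm d_{\rm E}\ge cT^{(d-1)/4}$. The second term of (1) is then at least linear for $d\ge5$.

The next result shows that neither the term $\varepsilon T$ for $j=0$ nor the product $\mathfrak d_T\log\mathscr N_T$ can be improved in general, the latter up to logarithms.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$, there are one-dimensional contractive problems, satisfying Assumptions 1 and 2 with absolute constants, with the following properties.*

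*(i) In the first, $\Theta$ is a singleton and (5) with $g=\bar r$ has a unique maximiser at every state. Playing it gives $\liminf_{T}\mathcal R_T/T\ge\varepsilon/70$ almost surely.*

*(ii) For any integers $A\ge2$, $J\ge1$ and any $T\ge CAJ^5$, there is one with $\mathfrak d_T\le A$ and $\log\mathscr N_T\le J\log A$ on which every algorithm has $\max_\theta\mathbb E_\theta\mathcal R_T\ge c\sqrt{AJT}$.*

## 4 Ideas of the Proof

The statements of this section are proved in Appendices B–D.

### 4.1 Stability

In addition to a bound on the state, we need a bound on its density that is uniform over controls and frequencies.

**Proposition 4.1.** *Consider (2) under any parameter and any control, started from $x$.*

*(i) For all $n$ and $u\ge0$, $\ \mathbb P\big(\mathscr V(X_n)>e^{-\mathfrak c\varepsilon n}\mathscr V(x)+C+u\big)\le e^{-u^2/C}$.*

*(ii) There is a constant $C_0\ge2$ such that, for $x=x_0$ and $\Lambda\ge1$, each of the events $\{|X_n|>C_0\sqrt\Lambda\}$, $n\ge0$, and $\{\max_{\varepsilon n\le e^\Lambda}|X_n|>C_0\sqrt\Lambda\}$ has probability at most $e^{-\Lambda}$.*

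*(iii) If $\varepsilon n\ge2\vee|x|$, then $X_n$ has a density bounded by $y\mapsto Ce^{-|y|^2/C}$.*

### 4.2 Learning

Fix a phase $S$, and drop this index from $\Lambda,H,\beta,\mathfrak d,\mathscr N$. Let $f_\theta:=\bar\mu_\theta-\bar\mu_{\theta^*}$ and $Q_I(\theta):=\varepsilon\sum_{n\text{ in }I}|\bar\Sigma^{-1}f_\theta(X_n,a_n)|^2$. Let $\theta^\circ\in\Theta_S$ be an element covering $\theta^*$.

**Confidence Sets.** The excess loss is comparable to the squared error on the data.

**Proposition 4.2.** *With probability at least $1-3e^{-\Lambda}$, the state stays in $\mathcal B(H)$ until the end of the phase and, for all $I$ and $\theta\in\Theta_S$,*
$$\tfrac14Q_I(\theta)-3\beta\le\mathcal E_I(\theta)\le\tfrac34Q_I(\theta)+2\beta,\qquad\mathcal E_I(\theta^\circ)\le3\beta.$$

**Prediction error.** Thanks to the delay, the conditional occupation densities of all blocks after the first lie below one Gaussian envelope. At a fixed state, they act as weights on a sequence of actions. We apply a weighted eluder inequality to that sequence and integrate over the state. Write $k(n)$ for the block of interaction $n$, and
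$$\mathcal P:=\varepsilon\sum_{n\text{ in the phase}}\langle X_n\rangle^2\,|f_{\theta_{k(n)}}(X_n,a_n)|.$$

**Proposition 4.3.** *Let $S\ge\Lambda^3\vee\mathfrak d$. With probability at least $1-7e^{-\Lambda}$, the event of Proposition 4.2 holds, $\mathcal P\le C\Lambda\sqrt{\mathfrak d\beta S}$, and the phase contains at most $C\mathcal P/\beta$ updates.*

### 4.3 Planning

For $p\ge1$, let $\|g\|_p:=\sup|g|/\langle x\rangle^p$, the supremum being over all arguments of $g$. Gradients are taken in $x$, almost everywhere for locally Lipschitz functions. Solutions of (4) and (5) are sought among functions of polynomial growth that vanish at $0$.

**Proposition 4.4.** *For continuous $g$ with $\|g\|_p<\infty$, equation (4) has a unique continuous solution $(\rho_g,W_g)$, and $\rho_{\bar r}=\rho^*_\theta$. For two such rewards, $u:=W_g-W_{g'}$ satisfies*
$$|\rho_g-\rho_{g'}|+\|u\|_p+\|\nabla P_\varepsilon u\|_{p+1}+\varepsilon^{-1}\|u-P_\varepsilon u\|_{p+2}\le C_p\|g-g'\|_p.\tag{6}$$

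**Proposition 4.5.** *Let $g$ be continuous and locally Lipschitz in $x$, with $\kappa:=\|g\|_p+\|\nabla g\|_p<\infty$. Then (5) has a unique $\mathcal C^2$ solution $(\bar\rho_g,\bar W_g)$. With $\Delta:=\operatorname{Tr}[\bar\Sigma\bar\Sigma^\top\nabla^2\,\cdot\,]$, the function $\Delta\bar W_g$ is locally Lipschitz, and*
$$\|\nabla\bar W_g\|_{p+1}+\|\nabla^2\bar W_g\|_{p+3}+\|\nabla\Delta\bar W_g\|_{p+4}\le C_p\kappa.\tag{7}$$
*For two such rewards, $u:=\bar W_g-\bar W_{g'}$ satisfies*
$$\|\nabla u\|_{p+1}+\|\Delta u\|_{p+2}\le C_p\|g-g'\|_p.\tag{8}$$

**Diffusion limit.** The operator $\mathcal S$ is chosen so that
$$\mathcal L^a_\theta\big(\mathcal Sw-\tfrac\varepsilon2\Delta w\big)=\bar{\mathcal L}^a_\theta w+\mathcal D_\theta w(\cdot,a).\tag{9}$$
This identity treats the noise exactly. To show $\mathcal D_\theta w=\mathcal O(\varepsilon)$, the only third derivative needed is $\nabla\Delta w$, and equation (5) controls it. The iteration defining $g_i$ is a defect correction in the sense of [16], and each step gains a factor $\sqrt\varepsilon$.

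**Proposition 4.6.** *The diffusive planner with $j$ corrections is $C_j\varepsilon^{1+j/2}$-accurate.*

### 4.4 Regret Decomposition

Let $V_\theta:=P_\varepsilon W_\theta$. Taking $g=\bar r$, $g'=0$ and $p=1$ in (6) gives
$$|W_\theta|+|V_\theta|\le C\langle x\rangle,\qquad|\nabla V_\theta|\le C\langle x\rangle^2,\qquad\varepsilon^{-1}|W_\theta-V_\theta|+G_\theta\le C\langle x\rangle^3.\tag{10}$$
Let $\mathbb E_n$ denote expectation given the history up to $a_n$. By the definition of $G_\theta$, along (2),
$$\varepsilon\big(\rho^*_\theta-\bar r(X_n,a_n)\big)=\varepsilon G_\theta(X_n,a_n)+\varepsilon e_n+\mathbb E_nW_\theta(X_{n+1})-W_\theta(X_n).\tag{11}$$
Here $\varepsilon e_n:=V_\theta(X_n+\varepsilon\bar\mu_\theta)-V_\theta(X_n+\varepsilon\bar\mu_{\theta^*})$, with the drifts evaluated at $(X_n,a_n)$, so that $|e_n|\le C\langle X_n\rangle^2|f_\theta(X_n,a_n)|$.

Take $\theta=\theta_{k(n)}$ and sum over an initial segment of a phase. Then $\sum\varepsilon(\rho^*_{\theta^*}-\bar r(X_n,a_n))=R_1+\dots+R_5$, where
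$$R_1=\varepsilon\sum(\rho^*_{\theta^*}-\rho^*_\theta),\qquad R_2=\varepsilon\sum G_\theta(X_n,a_n),\qquad R_3=\varepsilon\sum e_n,$$
$$R_4=\sum\big(W_\theta(X_{n+1})-W_\theta(X_n)\big),\qquad R_5=\sum\big(\mathbb E_nW_\theta(X_{n+1})-W_\theta(X_{n+1})\big).$$
Optimism controls $R_1$, and the accuracy of the planner controls $R_2$. Proposition 4.3 controls $R_3$ and $R_4$, while $R_5$ is a martingale. Appendix E gives the details, and Appendix F proves Theorem 3.2.

## 5 Conclusion

Under the regularity assumed in [5], diffusive planning can be made accurate to any order in $\varepsilon$, and the eluder dimension is needed only over actions. Three limitations remain.

**Constants.** Our constants depend on density and mixing bounds, and may grow exponentially with $d$. The logarithmic factor in Theorem 3.1 is larger than the one displayed in [5].

**Corrections.** We do not know whether the exponent $1+j/2$ is optimal for $j\ge1$, and we have not tracked the growth of $C_j$.

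**Optimism.** The algorithm maximises over a cover of $\Theta$ and takes solutions of (5) as given. We make no claim about its computational cost.

# Appendices

## A Preliminaries

The clock is independent of the noise, so we condition on it and work in discrete time.

We take $\bar\Sigma=I_d$. The substitution $x\mapsto\bar\Sigma^{-1}x$ reduces the general case to this one and preserves the assumptions. It replaces the norm defining balls, covers and eluder dimensions by an equivalent one. This affects only constants, since Lemma C.1 holds for any norm.

When $\theta$ is fixed, we write $b=\bar\mu_\theta$. We often use $\langle x+t\varepsilon b(x,a)\rangle\le C\langle x\rangle$ for $t\in[0,1]$. Differentiating the heat kernel and using $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$ gives
$$\|\nabla^iP_tg\|_p\le C_p\,t^{-i/2}\|g\|_p,\qquad t\in(0,2],\quad i\in\{0,1,2\}.\tag{12}$$
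The same bound, with $t=\varepsilon$, holds for convolution with $\varepsilon^{-d/2}\varphi(\cdot/\sqrt\varepsilon)$, for any fixed Schwartz function $\varphi$.

We use the following classical results.

- *Gaussian concentration* [4, Thm. 5.5]. If $F$ is $L$-Lipschitz, then $\mathbb Ee^{\lambda(F(\xi_1)-\mathbb EF(\xi_1))}\le e^{\lambda^2L^2/2}$.
- *Ville's inequality.* A non-negative supermartingale $Z$ satisfies $\mathbb P(\sup_nZ_n\ge u)\le\mathbb EZ_0/u$.
- *Strong maximum principle* [7, Thm. 3.5]. If $u\in\mathcal C^2(\mathbb R^d)$ satisfies $\frac12\Delta u+v^\top\nabla u\ge0$ with $v$ locally bounded, and $u$ attains its maximum, then $u$ is constant.
- *Measurable selection.* A continuous function on $\mathbb R^d\times\mathbb A$ has a maximiser in $a$ that is Borel in $x$.

## B State Process Stability

### B.1 Proof of Proposition 4.1

*(i)* The Hessian bound gives $P_\varepsilon\mathscr V\le\mathscr V+\varepsilon dM/2$. With (3) and Gaussian concentration, this yields a constant $C_1$ such that, for $\lambda\ge0$,
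$$\mathbb E_ne^{\lambda\mathscr V(X_{n+1})}\le\exp\big((1-\varepsilon\mathfrak c)\lambda\mathscr V(X_n)+\varepsilon\mathfrak c\,C_1(\lambda+\lambda^2)\big).\tag{13}$$
Iterating with the parameters $\lambda(1-\varepsilon\mathfrak c)^i$ and summing the geometric series gives
$$\mathbb Ee^{\lambda\mathscr V(X_n)}\le\exp\big(\lambda e^{-\mathfrak c\varepsilon n}\mathscr V(x)+C_1(\lambda+\lambda^2)\big).$$
Chernoff's bound concludes.

*(ii)* For a single $n$, use (i). For the maximum, let $N=\lfloor e^\Lambda/\varepsilon\rfloor$. By (13) and convexity of the exponential,
$$e^{\lambda\mathscr V(X_n)}+\varepsilon(N-n)e^{C_1(\lambda+\lambda^2)},\qquad n\le N,$$
is a supermartingale. For $\lambda=\sqrt\Lambda$, its initial value is at most $e^{C\Lambda}$. Ville's inequality gives the claim for $C_0$ large enough.

*(iii)* Gaussian bounds for Euler schemes are well known for uncontrolled drifts, see e.g. [11]. We give a direct proof for adapted drifts of linear growth.

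Fix $y$. Put $B=L_0\langle y\rangle$, $Z_l=X_l-y$ and $b_l=b(X_l,a_l)$, so that $|b_l|\le B+L_0|Z_l|$. Let
$$m=\lfloor1/(64\varepsilon B^2)\rfloor,\qquad\kappa_i=2\varepsilon L_0+B\sqrt{\varepsilon/i}.$$
Then $\sum_{i\le m}\kappa_i\le\frac1{32}+\frac14\le\frac12$, and $m+1\le2/\varepsilon\le n$.

Suppose $|v|\le B+L_0|z|$. The inequality $2|z|\le|z|^2/\sqrt{i\varepsilon}+\sqrt{i\varepsilon}$ gives
$$|z+\varepsilon v|^2\ge(1-\kappa_i)|z|^2-\varepsilon B\sqrt{i\varepsilon}.$$
Let $\gamma_s$ be the density of $\mathcal N(0,sI_d)$. For $i\le m$ and $s\ge i\varepsilon$, it follows that
$$\gamma_s(z+\varepsilon v)\le e^{\kappa_i/2}(1-\kappa_i)^{-d/2}\gamma_{s/(1-\kappa_i)}(z)\le e^{(d+1)\kappa_i}\gamma_{s/(1-\kappa_i)}(z).$$

Define $s_1=\varepsilon$, $s_{i+1}=s_i/(1-\kappa_i)+\varepsilon$ and $I_i=\mathbb E\gamma_{s_i}(Z_{n-i}+\varepsilon b_{n-i})$. Then $i\varepsilon\le s_i\le2i\varepsilon$ for $i\le m+1$, and $I_1$ is the density of $X_n$ at $y$. Applying the last display and integrating out $\xi_{n-i}$ gives $I_i\le e^{(d+1)\kappa_i}I_{i+1}$. Since $1/(64B^2)\le s_{m+1}\le4$,
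$$I_1\le CB^d\,\mathbb Ee^{-|Y-y|^2/8},\qquad Y:=X_{n-m-1}+\varepsilon b_{n-m-1}.$$
As $\varepsilon(n-m-1)\ge|x|-2$, part (i) gives $\mathbb P(|Y|>u)\le Ce^{-u^2/C}$. Splitting according to whether $|Y|>|y|/2$ concludes. ∎

### B.2 Overlap of controlled processes

**Lemma B.1.** *Let $m=\lceil1/\varepsilon\rceil$ and $R>0$. Let $X$ and $Y$ follow (2) under any two stationary policies, from points of $\mathcal B(R)$. Then $X_m$ and $Y_m$ can be coupled so that $\mathbb P(X_m=Y_m)\ge c_R>0$, uniformly in $\varepsilon$, $\theta$ and the policies.*

*Proof.* Let $X$ start from $x$ under the policy $\pi$. The chain $Z_{n+1}=Z_n-x/m+\sqrt\varepsilon\xi_{n+1}$, $Z_0=x$, has terminal density $\gamma_{m\varepsilon}$. The relative entropy of its path with respect to that of $X$ is
$$\frac\varepsilon2\sum_{n<m}\mathbb E\Big|b(Z_n,\pi(Z_n))+\frac x{m\varepsilon}\Big|^2\le C_R.$$
The same argument applies to $Y$. The densities $q,q'$ of $X_m,Y_m$ therefore satisfy $\mathrm{KL}(\gamma_{m\varepsilon}\|q)\le C_R$ and $\mathrm{KL}(\gamma_{m\varepsilon}\|q')\le C_R$. Jensen's inequality under $\gamma_{m\varepsilon}$ gives $\int\sqrt{qq'}\ge e^{-C_R}$. By Cauchy–Schwarz, $\int q\wedge q'\ge e^{-2C_R}/2$. ∎

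## C Concentration Inequalities and Online Prediction Error

### C.1 Proof of Proposition 4.2

The phase ends at an index $n$ with $\varepsilon n\le10S\le e^\Lambda$. By Proposition 4.1(ii), the state leaves $\mathcal B(H)$ by then with probability at most $e^{-\Lambda}$.

Expanding the squares gives
$$\ell_I(\theta)-\ell_I(\theta^*)=\tfrac12Q_I(\theta)-M_I(\theta),\qquad M_I(\theta):=\sqrt\varepsilon\sum_{n\text{ in }I}f_\theta(X_n,a_n)^\top\xi_{n+1}.$$
For fixed $\theta$ and a fixed left end of $I$, the processes $\exp(\pm M_I/2-Q_I/8)$ are martingales. Apply Ville's inequality and a union bound over at most $\mathscr NK\le\mathscr Ne^\Lambda$ choices. With probability at least $1-2e^{-\Lambda}$, we get $|M_I|\le Q_I/4+\beta$ for all $I$ and $\theta\in\Theta_S$. Thus
$$\tfrac14Q_I(\theta)-\beta\le\ell_I(\theta)-\ell_I(\theta^*)\le\tfrac34Q_I(\theta)+\beta.$$
If the state stays in $\mathcal B(H)$, then $Q_I(\theta^\circ)\le5S\cdot4/(\varsigma S)\le\beta$. Hence $\min_{\Theta_S}\ell_I-\ell_I(\theta^*)\in[-\beta,2\beta]$, and both claims follow. ∎

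### C.2 A weighted eluder inequality

The next lemma adds weights to the counting argument of [15, Prop. 3]. Unweighted inequalities of this form appear in [6].

**Lemma C.1.** *Let $D\ge1\vee\dim_{\rm E}(\mathscr F,\zeta)$ be an integer and let $B\ge\zeta$. For $k\le K$, let $z_k$ be a point, let $w_k\in[0,1]$, and let $f_k$ be a difference of two elements of $\mathscr F$ with $|f_k|\le B$. With $Q:=\sum_k\sum_{i<k}w_i|f_k(z_i)|^2$,*
$$\sum_kw_k|f_k(z_k)|\le K\zeta+8BD+6\sqrt{D\log_2(2B/\zeta)\,Q}.$$

*Proof.* Indices with $|f_k(z_k)|\le\zeta$ or $w_k=0$ contribute at most $K\zeta$. Group the others according to $|f_k(z_k)|\in(u,2u]$ and $w_k\in(v,2v]$, where $u\in\{\zeta,2\zeta,4\zeta,\dots\}$, $u<B$, and $v\in\{\frac12,\frac14,\dots\}$.

Consider one group, of size $n$. Let $Q_{u,v}$ be the part of $Q$ whose outer index $k$ lies in it. Process its indices in increasing order, and put $k$ in the first bucket whose current members satisfy $\sum_i|f_k(z_i)|^2\le u^2$. Each bucket is a $u$-independent sequence, so it has at most $D$ members. An index placed in bucket $l+1$ contributes at least $lvu^2$ to $Q_{u,v}$. Therefore
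$$Q_{u,v}\ge vu^2\sum_{i=0}^{n-1}\lfloor i/D\rfloor\ge\frac{vu^2(n-D)_+^2}{2D}.$$
The group thus contributes at most $4uvn\le4uvD+4\sqrt{2vDQ_{u,v}}$ to the left-hand side.

Finally, $\sum u\le2B$, $\sum v=1$, and $u$ takes at most $\log_2(2B/\zeta)$ values. Summing over groups with Cauchy–Schwarz concludes. ∎

### C.3 Occupation densities

Let $\mathcal H_k$ be the history at the start of block $k$, including the current state. Because of the delay, $\theta_k$ is $\mathcal H_{k-1}$-measurable for $k\ge2$. Let $\chi_k$ be the indicator that block $k-1$ starts in $\mathcal B(H)$. Let $q_k$ be the density on $\mathcal B(H)$ of the measure
$$\chi_k\,\varepsilon\sum_{n\text{ in block }k}\mathbb P(X_n\in\cdot\mid\mathcal H_{k-1}).$$
A full block has between $H/\varepsilon$ and $2H/\varepsilon$ interactions. Proposition 4.1(iii), applied from the start of block $k-1$, gives
$$q_k(x)\le\bar q(x):=CHe^{-|x|^2/C}.\tag{14}$$

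**Lemma C.2.** *For $k\ge2$, let $g_k:\mathcal B(H)\times\mathbb A\to[0,B]$ be selected $\mathcal H_{k-1}$-measurably from a finite family of measurable functions. Set*
$$Y_k=\chi_k\,\varepsilon\sum_{n\text{ in block }k}g_k(X_n,a_n)\mathbf 1_{\{|X_n|\le H\}},\qquad\bar Y_k=\int_{\mathcal B(H)}g_k(x,\pi_{\theta_k}(x))\,q_k(x)\,dx.$$
*For $t>0$, each of the following holds with probability at least $1-2e^{-t}$, simultaneously for all $k$:*
$$\sum_{i=2}^kY_i\le2\sum_{i=2}^k\bar Y_i+8HBt,\qquad\qquad\sum_{i=2}^k\bar Y_i\le2\sum_{i=2}^kY_i+8HBt.$$

*Proof.* The variable $y_k=Y_k/(2HB)$ lies in $[0,1]$ and is $\mathcal H_{k+1}$-measurable. Its mean given $\mathcal H_{k-1}$ is $\bar y_k=\bar Y_k/(2HB)$. On $[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Along the indices of either parity, $\exp\sum(y_i-2\bar y_i)$ and $\exp\sum(\bar y_i/2-y_i)$ are therefore supermartingales. Apply Ville's inequality and add the two parities. ∎

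### C.4 Proof of Proposition 4.3

Apply the second inequality of Lemma C.2 to $g_k=\langle x\rangle^{-2}|f_\theta|^2\le C$, for each fixed $\theta\in\Theta_S$, with $t=\Lambda+\log\mathscr N$. Apply the first to $g_k=\langle x\rangle^2|f_{\theta_k}|\le CH^3$, with $t=\Lambda$. We work on the intersection of these events with that of Proposition 4.2. It has probability at least $1-7e^{-\Lambda}$, and on it every $\chi_k$ equals $1$. Note that $KH\le CS$. All integrals below are over $\mathcal B(H)$.

*Error on past blocks.* Suppose that $\theta_k$ has been in use since block $s$. When it was selected, it had excess loss at most $3\beta$ on $[1,s-2]$. It also passed the test on $[s,k-2]$. (Either interval may be empty.) By Proposition 4.2, $Q_I(\theta_k)\le24\beta$ on both intervals.

Among the blocks before $k$, this leaves only $s-1$ and $k-1$. Each contributes at most $CH$ to $\varepsilon\sum\langle X_n\rangle^{-2}|f_{\theta_k}(X_n,a_n)|^2$. The second inequality of Lemma C.2 gives
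$$\sum_{i=2}^{k-1}\int\langle x\rangle^{-2}|f_{\theta_k}(x,\pi_{\theta_i}(x))|^2\,q_i(x)\,dx\le CH\beta.\tag{15}$$

*One state at a time.* Fix $x\in\mathcal B(H)$. Apply Lemma C.1 to the class $\{\bar\mu_\theta(x,\cdot)\}_\theta$ and the indices $k\ge2$, with
$$z_k=\pi_{\theta_k}(x),\quad f_k=f_{\theta_k}(x,\cdot),\quad w_k=q_k(x)/\bar q(x),\quad\zeta=2/\sqrt S,\quad B=C\langle x\rangle.$$
Since $\log_2(2B/\zeta)\le C\Lambda$, we obtain
$$\sum_{k\ge2}w_k|f_k(z_k)|\le2K/\sqrt S+C\langle x\rangle\mathfrak d+C\sqrt{\mathfrak d\Lambda\,Q(x)}.$$
Summing (15) over $k$ gives $\int\langle x\rangle^{-2}Q\,\bar q\le CKH\beta\le CS\beta$. Multiply the last display by $\langle x\rangle^2\bar q(x)$ and integrate. Using Cauchy–Schwarz and $\int\langle x\rangle^6\bar q\le CH$, we get
$$\sum_{k\ge2}\int\langle x\rangle^2|f_{\theta_k}(x,\pi_{\theta_k}(x))|\,q_k(x)\,dx\le C\big(\sqrt S+H\mathfrak d+\sqrt{\mathfrak d\Lambda H\beta S}\big).$$
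By the first inequality of Lemma C.2, $\mathcal P$ is at most twice this quantity plus $CH^4\Lambda$, which also accounts for the first block. Since $\mathfrak d\le S$, $\Lambda^3\le S$ and $\Lambda\le\beta$, we conclude that $\mathcal P\le C\Lambda\sqrt{\mathfrak d\beta S}$.

*Number of updates.* An update requires $\mathcal E_{[s,k]}(\theta_s)>3\beta$, and hence $Q_{[s,k]}(\theta_s)>\beta$. These intervals are disjoint, and $\theta_s$ is the model in use on $[s,k]$. As $|f_\theta|^2\le C\langle x\rangle^2|f_\theta|$, there are at most $C\mathcal P/\beta$ of them. ∎

## D Planning and Diffusive Limit Approximation

In this appendix $\theta$ is fixed, and constants may depend on $p$.

### D.1 An a priori estimate

**Lemma D.1.** *Let $\lambda\in[1-\varepsilon/4,1]$, $\varrho\in\mathbb R$ and $\kappa\ge0$. Let $u$ be continuous, with $u(0)=0$ and $\|u\|_p<\infty$, and put $v=P_\varepsilon u$. Suppose that, for all $x$,*
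$$\lambda\min_av(x+\varepsilon b(x,a))-\varepsilon\kappa\langle x\rangle^p\le u(x)+\varepsilon\varrho\le\lambda\max_av(x+\varepsilon b(x,a))+\varepsilon\kappa\langle x\rangle^p.$$
*Then $|\varrho|+\|u\|_p+\|\nabla v\|_{p+1}+\varepsilon^{-1}\|u-\lambda v\|_{p+2}\le C\kappa$.*

*Proof.* *Step 1: the bound on $u$.* We adapt the argument of [8]. Let $m=\lceil1/\varepsilon\rceil$ and $\sigma=\varepsilon\sum_{n<m}\lambda^n\in[\frac12,2]$. Let $X$ follow a maximising policy from $x$, and $Y$ a minimising policy from $y$. Iterating the hypothesis and using Proposition 4.1(i) gives
$$u(x)+\sigma\varrho\le\lambda^m\mathbb Eu(X_m)+C\kappa\langle x\rangle^p,\qquad u(y)+\sigma\varrho\ge\lambda^m\mathbb Eu(Y_m)-C\kappa\langle y\rangle^p.\tag{16}$$
By the same proposition and convexity, $\mathbb E\mathscr V^p(X_m)\le\alpha\mathscr V^p(x)+C_2$ with $\alpha=e^{-\mathfrak c}$, and likewise for $Y$.

Put $z=\mathscr V^p(x)+\mathscr V^p(y)$ and $z_0=4C_2/(1-\alpha)$. Let $c_2$ be the constant of Lemma B.1 for a ball containing $\{\mathscr V^p\le z_0\}$. Define $\iota=c_2/(2C_2)$ and $D(x,y)=2+\iota z$. Under a maximal coupling,
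$$\mathbb E\big[D(X_m,Y_m)\mathbf 1_{\{X_m\ne Y_m\}}\big]\le2\,\mathbb P(X_m\ne Y_m)+\iota\alpha z+2\iota C_2.$$
The right-hand side is at most $2-c_2+\iota\alpha z$ if $z\le z_0$, and at most $2+\iota z(1+\alpha)/2$ if $z>z_0$. In both cases it is at most $\alpha'D(x,y)$, for a constant $\alpha'<1$.

Subtracting the inequalities (16), the finite quantity $\Omega=\sup_{x,y}(u(x)-u(y))/D(x,y)$ satisfies $\Omega\le\alpha'\Omega+C\kappa$. Hence $\|u\|_p\le C\kappa$. Taking $x=y=0$ in (16) then gives $|\varrho|\le C\kappa$.

*Step 2: the gradient.* Let $\Gamma=\|\nabla v\|_{p+1}$, which is finite by (12), and let $h=(u-\lambda v)/\varepsilon$. The hypothesis gives $\|h\|_{p+2}\le C(\kappa+\Gamma)$. Iterating $u=\lambda P_\varepsilon u+\varepsilon h$ gives, for every $k\ge0$,
$$v=\lambda^kP_{(k+1)\varepsilon}u+\varepsilon\sum_{i=1}^k\lambda^{i-1}P_{i\varepsilon}h.\tag{17}$$
By (12), for $k\varepsilon\le1$,
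$$|\nabla v(x)|\le\frac{C\kappa\langle x\rangle^p}{\sqrt{(k+1)\varepsilon}}+C\sqrt{k\varepsilon}\,(\kappa+\Gamma)\langle x\rangle^{p+2}.$$
Choose $k=\lfloor c/(\varepsilon\langle x\rangle^2)\rfloor$ with $c$ small. This gives $\Gamma\le C\kappa+\Gamma/2$, which bounds $\Gamma$ and then $h$. ∎

### D.2 Proof of Proposition 4.4

For $\lambda\in(0,1)$, consider the operator $w\mapsto\max_a\{\varepsilon g+\lambda P_\varepsilon w(\cdot+\varepsilon b)\}$ on continuous functions with $\|w\|_p<\infty$. By Proposition 4.1(i), its $n$-th iterate is $C\lambda^n$-Lipschitz. It therefore has a fixed point $w_\lambda$.

For $\lambda$ near $1$, Lemma D.1 applies to $u_\lambda=w_\lambda-w_\lambda(0)$, with $\varrho_\lambda=(1-\lambda)w_\lambda(0)/\varepsilon$ and $\kappa=\|g\|_p$. By Arzelà–Ascoli, along some sequence $\lambda\uparrow1$, $\varrho_\lambda$ converges and $P_\varepsilon u_\lambda$ converges locally uniformly. By the fixed point equation, so does $u_\lambda$. The limit solves (4), by dominated convergence.

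A difference of two maxima lies between the minimum and the maximum of the difference. Hence Lemma D.1, with $\lambda=1$ and $\kappa=\|g-g'\|_p$, applies to the difference of two solutions. This proves (6), and also uniqueness, by taking $p$ large.

Finally, take $g=\bar r$ and sum (11) with $\theta^*=\theta$. Since $\sup_n\mathbb E|W_\theta(X_n)|\le C$ and the gap is non-negative, every control has gain at most $\rho_{\bar r}$. A maximiser in (4) attains this gain. ∎

### D.3 Proof of Proposition 4.5

*Existence.* Keep $g$ fixed and let the step $\varepsilon$ tend to $0$. Let $(\rho^\varepsilon,W^\varepsilon)$ solve (4), and set $V^\varepsilon=P_\varepsilon W^\varepsilon$ and
$$h^\varepsilon:=\frac{W^\varepsilon-V^\varepsilon}\varepsilon=\max_a\Big\{g+\int_0^1b^\top\nabla V^\varepsilon(\cdot+t\varepsilon b)\,dt\Big\}-\rho^\varepsilon.$$
By (6), $|\rho^\varepsilon|+\|W^\varepsilon\|_p+\|\nabla V^\varepsilon\|_{p+1}+\|h^\varepsilon\|_{p+2}\le C\kappa$. Interpolating between $i=1$ and $i=2$ in (12) gives
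$$|\nabla P_th^\varepsilon(x)-\nabla P_th^\varepsilon(y)|\le C\kappa\,t^{-3/4}|x-y|^{1/2}(\langle x\rangle+\langle y\rangle)^{p+2}.$$
By (17) with $\lambda=1$ and $k=\lfloor1/\varepsilon\rfloor$, the gradient $\nabla V^\varepsilon$ satisfies the same bound without the factor $t^{-3/4}$.

Along a subsequence, therefore, $\rho^\varepsilon\to\bar\rho$ and $V^\varepsilon\to\bar W$ in $\mathcal C^1_{\rm loc}$. Then $W^\varepsilon\to\bar W$ and $h^\varepsilon\to h:=\max_a\{g+b^\top\nabla\bar W\}-\bar\rho$ locally uniformly. Passing to the limit in (17) with $k=\lfloor t/\varepsilon\rfloor$ gives
$$\bar W=P_t\bar W+\int_0^tP_sh\,ds,\qquad t\in(0,1].\tag{18}$$

*Regularity.* The bounds above imply $|h(x)-h(y)|\le C\kappa|x-y|^{1/2}(\langle x\rangle+\langle y\rangle)^{p+3}$. The kernel of $\nabla^2P_s$ has integral zero, so $\|\nabla^2P_sh\|_{p+3}\le C\kappa s^{-3/4}$. By (18), $\bar W\in\mathcal C^2$ and $\|\nabla^2\bar W\|_{p+3}\le C\kappa$.

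Dividing (18) by $t$ and letting $t\to0$ gives $\frac12\Delta\bar W+h=0$, which is (5). As a maximum of locally Lipschitz functions, $h$ now satisfies $\|\nabla h\|_{p+4}\le C\kappa$. This proves (7).

For (8), pass to the limit in (6) along a subsequence common to $g$ and $g'$. This bounds $\bar\rho_g-\bar\rho_{g'}$ and $\nabla u$, and equation (5) then bounds $\Delta u$.

*Uniqueness.* Take two solutions with $\bar\rho\ge\bar\rho'$, and let $\pi$ be a maximiser for the first. Their difference $u$ satisfies $\bar{\mathcal L}^{\pi}u\ge\bar\rho-\bar\rho'\ge0$.

Letting $\varepsilon\to0$ in (3) gives $b^\top\nabla\mathscr V\le M-\mathfrak c\mathscr V$. Choose $l\ge2$ larger than the growth exponent of $u$. Then $\bar{\mathcal L}^\pi\mathscr V^l<0$ outside some ball. For $\iota>0$, the function $u-\iota\mathscr V^l$ attains its maximum, and can do so only in that ball. Letting $\iota\to0$ shows that $u$ attains its maximum. By the strong maximum principle, $u=0$, and so $\bar\rho=\bar\rho'$. ∎

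### D.4 Proof of Proposition 4.6

**Lemma D.2.** *Let $w\in\mathcal C^2$ have derivatives of polynomial growth. Then (9) holds, and*
$$\|\mathcal D_\theta w\|_{p+1}+\|\nabla\mathcal D_\theta w\|_{p+1}\le C\big(\|\nabla w\|_p+\|\nabla^2w\|_p\big),\tag{19}$$
$$\|\mathcal D_\theta w\|_{p+2}\le C\sqrt\varepsilon\,\big(\|\nabla w\|_p+\|\Delta w\|_p\big).\tag{20}$$
*If $\Delta w$ is locally Lipschitz, then also*
$$\|\mathcal D_\theta w\|_{p+2}\le C\varepsilon\,\big(\|\nabla^2w\|_p+\|\nabla\Delta w\|_p\big).\tag{21}$$

*Proof.* In the variable $s=\varepsilon|\omega|^2/2$, the operators $P_\varepsilon$ and $-\frac\varepsilon2\Delta$ have multipliers $e^{-s}$ and $s$. All multipliers below are smooth in $\omega$ with polynomially bounded derivatives, so they act on tempered distributions. The identity
$$e^{-s}\Big(\frac s{e^s-1}+s\Big)=\frac s{e^s-1}$$
says that $P_\varepsilon(\mathcal Sw-\frac\varepsilon2\Delta w)=\mathcal Sw$. Substituting this in the definition of $\mathcal L^a_\theta$ gives (9).

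Next, $\mathcal Sw=w-\frac\varepsilon2\mathcal K\Delta w$, where $\mathcal K$ has multiplier
$$\frac1{e^s-1}-\frac1s=\Big(\frac1{e^s-1}-\frac{e^{-s}}s\Big)-\int_0^1e^{-ts}\,dt.$$
Both the bracket and $s/(e^s-1)$ are analytic near $[0,\infty)$ and decay exponentially with all their derivatives. They are therefore the multipliers of fixed Schwartz kernels rescaled by $\sqrt\varepsilon$. The integral is the multiplier of $\int_0^1P_{t\varepsilon}\,dt$. By (12), and since $\int_0^1t^{-1/2}dt<\infty$, each $\mathcal T\in\{\mathcal S,\mathcal K\}$ satisfies
$$\|\mathcal Tg\|_p\le C\|g\|_p,\qquad\|\nabla\mathcal Tg\|_p\le C\varepsilon^{-1/2}\|g\|_p.\tag{22}$$
Both operators commute with derivatives. Now write
$$\mathcal D_\theta w(x,a)=b^\top\int_0^1\big(\nabla\mathcal Sw(x+t\varepsilon b)-\nabla w(x)\big)\,dt,\qquad b=b(x,a).$$
Since $b$ is Lipschitz in $x$, this gives (19). Adding and subtracting $\nabla\mathcal Sw(x)$ in the integral gives
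$$\|\mathcal D_\theta w\|_{p+2}\le C\varepsilon\big(\|\nabla\mathcal S\nabla w\|_p+\|\nabla\mathcal K\Delta w\|_p\big).$$
The second bound in (22) yields (20). Moving the outer derivative inside and using the first bound yields (21). ∎

*Proof of Proposition 4.6.* Write $F=\mathcal O_*(\kappa)$ if $\|F\|_p\le C_j\kappa$ for some $p$ depending only on $j$. By induction, (7) and (19) show that $g_i$ and $\nabla g_i$ are $\mathcal O_*(1)$ for $i\le j+1$. In particular, the iteration is well defined.

By (7) and (21), $g_1-g_0=\mathcal D_\theta\bar W_0=\mathcal O_*(\varepsilon)$. For $i\ge1$, linearity gives $g_{i+1}-g_i=\mathcal D_\theta(\bar W_i-\bar W_{i-1})$. By (8) and (20), each step gains a factor $\sqrt\varepsilon$. Hence
$$g_{j+1}-g_j=\mathcal O_*(\varepsilon^{1+j/2}).$$

Let $U=\mathcal S\bar W_j-\frac\varepsilon2\Delta\bar W_j$. By (9), for every $a$,
$$\mathcal L^a_\theta U+(\bar r+g_j-g_{j+1})=\bar{\mathcal L}^a_\theta\bar W_j+g_j.$$
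Thus $(\bar\rho_j,U-U(0))$ solves the jump equation (4) for the reward $\bar r+g_j-g_{j+1}$, and the returned policy $\pi_\theta$ is a maximiser in it.

By (6), both $\bar\rho_j-\rho^*_\theta$ and $\mathcal L^a_\theta(U-W_\theta)$ are $\mathcal O_*(\varepsilon^{1+j/2})$. At $a=\pi_\theta(x)$, we obtain
$$G_\theta=(\rho^*_\theta-\bar\rho_j)+\mathcal L^a_\theta(U-W_\theta)+g_j-g_{j+1}=\mathcal O_*(\varepsilon^{1+j/2}).$$
Since $\langle x\rangle^p\le C_pe^{|x|}$, the claim follows. ∎

## E Regret Analysis

We first show that, with probability at least $1-10e^{-\Lambda}$, every initial segment of phase $S$ satisfies
$$\sum\varepsilon\big(\rho^*_{\theta^*}-\bar r(X_n,a_n)\big)\le C\eta S+C\Lambda\sqrt{\mathfrak d\beta S}.\tag{23}$$
The left-hand side never exceeds $10L_0S$, so we may assume $S\ge\Lambda^3\vee\mathfrak d$. We use the decomposition of Section 4.4 on the event of Proposition 4.3, intersected with two further events given below.

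### E.1 Bounding the optimism term $R_1$

Apply (11) with $\theta=\theta^\circ$ along the optimal policy of $\theta^*$, take expectations, and average over time. Since $G_{\theta^\circ}\ge0$,
$$\rho^*_{\theta^*}-\rho^*_{\theta^\circ}\le C\sup_n\mathbb E\Big[\frac{\langle X_n\rangle^2}{\sqrt S}+\langle X_n\rangle^3\mathbf 1_{\{|X_n|>H\}}\Big]\le\frac C{\sqrt S}.$$
The last step uses Proposition 4.1(i)–(ii) and Cauchy–Schwarz.

By Proposition 4.2, $\theta^\circ$ is a candidate at every selection, so $\hat\rho_{\theta_k}\ge\hat\rho_{\theta^\circ}$ for all $k$. Accuracy of the planner gives $\rho^*_{\theta_k}\ge\rho^*_{\theta^\circ}-2\eta$. Hence $R_1\le10\eta S+C\sqrt S$.

### E.2 Bounding the planning term $R_2$

Apply the first inequality of Lemma C.2 with $t=\Lambda$ and $g_k=G_{\theta_k}$, which is at most $CH^3$ on $\mathcal B(H)$ by (10). By accuracy and (14), $\bar Y_k\le\eta\int e^{|x|}\bar q\le C\eta H$. The first block contributes at most $CH^4$. Outside an event of probability $2e^{-\Lambda}$,
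$$R_2\le C\eta S+C\Lambda^3\le C\eta S+C\Lambda\sqrt{\beta S}.$$

### E.3 Bounding the prediction and lazy-update terms $R_3$ and $R_4$

We have $R_3\le C\mathcal P$. The sum $R_4$ telescopes between changes of model, and $|W_\theta|\le CH$ on $\mathcal B(H)$. Thus $R_4\le CH(1+\mathcal P/\beta)\le C(H+\mathcal P)$. By Proposition 4.3, both terms are at most $C\Lambda\sqrt{\mathfrak d\beta S}$.

### E.4 Bounding the martingale term $R_5$

Let $D_n$ be the $n$-th summand of $R_5$ multiplied by $\mathbf 1_{\{|X_n|\le H\}}$, so that $\mathbb E_nD_n=0$. When $|X_n|\le H$, it has the form $V_\theta(y)-W_\theta(y+\sqrt\varepsilon\xi_{n+1})$ with $|y|\le CH$.

By (10), $|V_\theta(y+z)-V_\theta(y)|\le CH^2|z|$ for all $z$: use the gradient bound if $|z|\le H$, and linear growth otherwise. Moreover,
$$|W_\theta-V_\theta|\le C\min\{\langle x\rangle,\varepsilon\langle x\rangle^3\}\le C\sqrt\varepsilon\langle x\rangle^2.$$
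Hence $|D_n|\le C\sqrt\varepsilon\,\Lambda(1+|\xi_{n+1}|^2)$. The inequality $e^z\le1+z+z^2e^{|z|}$ then gives
$$\mathbb E_ne^{\lambda D_n}\le e^{C\lambda^2\varepsilon\Lambda^2}\qquad\text{for }0\le\lambda\le c/\Lambda.$$
Take $\lambda=c/\sqrt{\Lambda S}$ and apply Ville's inequality. Outside an event of probability $e^{-\Lambda}$, all partial sums of the $D_n$ are at most $C\Lambda\sqrt{\Lambda S}$. This completes the proof of (23).

### E.5 Collecting the bounds

Since $\sum_S10e^{-\Lambda_S}=\delta/2$, the bound (23) holds in all phases with probability at least $1-\delta/2$. Chernoff's bound for the Poisson law gives
$$|\varepsilon N_T-T|\le C\big(\sqrt{T\Lambda_T}+\Lambda_T\big)$$
with probability at least $1-\delta/2$. We work on both events.

If $\varepsilon N_T>2T$, the last display forces $T+\varepsilon N_T\le C\Lambda_T$, and so $\mathcal R_T\le C\Lambda_T$.

Otherwise, every phase begun by interaction $N_T$ has $S\le T$, because a phase $S\ge2$ starts after at least $2S/\varepsilon$ interactions. We also have
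$$\mathcal R_T\le L_0|T-\varepsilon N_T|+2L_0+\sum_{n=0}^{N_T}\varepsilon\big(\rho^*_{\theta^*}-\bar r(X_n,a_n)\big).$$
The quantities $\Lambda_S$, $\mathfrak d_S$ and $\beta_S$ are non-decreasing in $S$. Summing (23) over dyadic $S\le T$ gives the regret bound of Theorem 3.1. Its last assertion is Proposition 4.6. ∎

## F Lower Bounds

In both constructions, $d=1$, $\bar\Sigma=1$ and $x_0=0$. All drifts vanish at $0$ and have slopes in $[-1,-\frac14]$. They are therefore contractive with $\mathscr V_0=|\cdot|$, and satisfy Assumption 2 with absolute constants.

### F.1 Proof of Theorem 3.2(i)

Let $\mathbb A=\{\frac12,1\}$, $\bar\mu(x,a)=-ax$, and
$$\bar r(x,a)=\Big(\big(a+\tfrac12\big)x^2-\tfrac12\Big)e^{-x^2/2}+\frac\varepsilon{70}\mathbf 1_{\{a=1/2\}}.$$
For $\bar W(x)=1-e^{-x^2/2}$, we have $\bar{\mathcal L}^a\bar W+\bar r=\frac\varepsilon{70}\mathbf 1_{\{a=1/2\}}$. So $\bar W$ solves (5), and the unique maximiser is $a=\frac12$.

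Under a constant action $a$, the chain (2) is a Gaussian autoregression with stationary variance $s_a=1/(2a-\varepsilon a^2)$. The stationary mean of the first term of $\bar r$ is
$$\big(as_a-\tfrac12\big)(1+s_a)^{-3/2}=\frac{\varepsilon a}{2(2-\varepsilon a)}(1+s_a)^{-3/2}.$$
Since $s_1\le1\le s_{1/2}$, this is at least $2^{-3/2}\varepsilon/4$ for $a=1$, and at most $2^{-3/2}\varepsilon/6$ for $a=\frac12$. The difference exceeds $\varepsilon/35$. The gain of $a=\frac12$ is therefore at most $\rho^*-\varepsilon/70$, and the ergodic theorem concludes. ∎

### F.2 Proof of Theorem 3.2(ii)

As in lower bounds for contextual bandits [2], we hide one good action in each of $J$ regions.

*The problem.* Let $\mathbb A=\{1,\dots,A\}$, $\Theta=\mathbb A^J$ and $\nu=c_3\sqrt{AJ/T}$, with $c_3\le1$ chosen below. Let $\phi_i$ be the tent function of height $1$ on $[(i-1)/J,i/J]$. Define
$$\bar\mu_\theta(x,a)=-\frac x2+\nu\sum_{i=1}^J\phi_i(x)\mathbf 1_{\{a=\theta_i\}},\qquad b^\star(x)=-\frac x2+\nu\sum_{i=1}^J\phi_i(x).$$
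The condition on $T$ ensures $2J\nu\le\frac14$. Clearly $\mathfrak d_T\le A$ and $\log\mathscr N_T\le J\log A$. For comparison, we also consider models with some $\theta_i=0$, which have no good action in region $i$.

Let $u$ be the standard normal distribution function and $v=P_\varepsilon u=u(\cdot/\sqrt{1+\varepsilon})$. The reward is
$$\bar r(x):=\frac{u(x)-v(x+\varepsilon b^\star(x))}\varepsilon=-\int_0^1\Big(\tfrac12P_{t\varepsilon}u''(x)+b^\star(x)\,v'\big(x+t\varepsilon b^\star(x)\big)\Big)dt.$$
It does not depend on $\theta$. It is bounded and Lipschitz with absolute constants, because $v'$ and $v''$ have Gaussian decay and $|x+t\varepsilon b^\star(x)|\ge|x|/2$ outside $[0,1]$. By construction,
$$\varepsilon\bar r(X_n)=u(X_n)-\mathbb E_nu(X_{n+1})-\big[v(X_n+\varepsilon b^\star(X_n))-v(X_n+\varepsilon\bar\mu_\theta(X_n,a_n))\big].$$
The bracket is non-negative, and it vanishes when good actions are played. Hence $\rho^*_\theta=0$.

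Set $O_{i,a}=\varepsilon\sum_{n=1}^{N_T}\phi_i(X_n)\mathbf 1_{\{a_n=a\}}$ and $O_i=\sum_aO_{i,a}$. Since $v'\ge c$ on $[0,2]$,
$$\mathbb E_\theta\mathcal R_T\ge c\nu\sum_i\mathbb E_\theta[O_i-O_{i,\theta_i}]-1.\tag{24}$$

*Time spent in each region.* Let $\Pi$ be the transition kernel for the drift $-x/2$. Its stationary law is a centred Gaussian with variance in $[1,\frac43]$. The stationary mean $m_i$ of $\phi_i$ therefore lies in $[c/J,C/J]$.

The kernel $\Pi$ contracts Lipschitz constants by $1-\varepsilon/2$. So $h_i=\varepsilon\sum_{n\ge0}(\Pi^n\phi_i-m_i)$ is $4J$-Lipschitz, and $h_i-\Pi h_i=\varepsilon(\phi_i-m_i)$. Under any of our models, $\varepsilon(\phi_i(X_n)-m_i)$ is thus the sum of three terms:

- the telescoping term $h_i(X_n)-h_i(X_{n+1})$;
- a martingale increment of variance at most $16J^2\varepsilon$;
- a drift term bounded by $4J\nu\varepsilon$.

Together with $\mathbb E|X_n|\le C$ and $\mathbb E|\varepsilon N_T-T|\le\sqrt T$, this gives, for $T\ge CAJ^5$,
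$$\mathbb E|O_i-m_iT|\le CJ(\sqrt T+\nu T)\le m_iT/16.$$
Therefore $\mathbb EO_i\le CT/J$ and $\mathbb P(O_i<m_iT/2)\le\frac18$.

*Information.* Fix $i$ and all other coordinates of $\theta$. Let $\mathbb P^a$ be the law of the history up to time $T$ when $\theta_i=a$. The chain rule and $\phi_i(x_0)=0$ give $\mathrm{KL}(\mathbb P^0\|\mathbb P^a)\le\frac{\nu^2}2\mathbb E^0O_{i,a}$. The average of this bound over $a\in\mathbb A$ is at most $Cc_3^2$, which is at most $\frac1{32}$ for $c_3$ small.

The events $\{O_{i,a}>O_i/2\}$, $a\in\mathbb A$, are disjoint. By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_{a\in\mathbb A}\mathbb P^a(O_{i,a}>O_i/2)\le\frac1A+\frac18\le\frac58.$$
For $\theta$ uniform on $\Theta$, we thus have $O_i-O_{i,\theta_i}\ge m_iT/4$ with probability at least $\frac14$. By (24), the average regret is at least $c\nu T-1$. This exceeds a constant multiple of $\sqrt{AJT}$ once the constant in $T\ge CAJ^5$ is large enough. ∎
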